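# Attaining the optimal error of generalized low rank approximations with logarithmically larger expected ranks

Claude

*Autonomous unpublished manuscript*

**Summary**

Generalized low rank approximations of matrices (GLRAM) compress a collection of matrices with one common basis on each side. For tensors of order $d$ the same model uses $d$ bases. We ask by what factor the ranks must grow, in expectation, for a polynomial-time algorithm to attain the globally optimal error. First, for arbitrary data, target ranks and $\varepsilon>0$, we compute bases whose truncation at a random threshold has expected normalized error at most the optimum plus $\varepsilon$. The expected rank in each mode is at most $\min\{d,\,1+4\ln(2d+1)\}$ times its target, which is a factor of two for matrices. The running time is polynomial in the input size and $\log(1/\varepsilon)$. Second, we deduce a deterministic rule for choosing the ranks. Third, for every fixed $d\ge128$, we show that the factor $(\lfloor\log_2 d\rfloor-1)/6$ cannot be achieved unless NP = RP. Under that assumption the best factor has order $\log d$. The algorithm uses the ellipsoid method and is not intended as a practical solver.

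**KEYWORDS**

approximation algorithms, generalized low rank approximations of matrices, hardness of approximation, leverage scores, Tucker decomposition

## 1 | INTRODUCTION

Images, video clips and many other data are arrays, and it is economical to compress them without flattening them into vectors. The GLRAM model of Ye [1] approximates matrices $A_1,\dots,A_N$ by $LM_iR^T$, where $L$ and $R$ are shared by the whole collection. For tensors of order $d$ it becomes multilinear principal component analysis [2], and for a single tensor it is the Tucker approximation problem. Finding the optimal bases is NP-hard in general [3].

Much work has gone into making GLRAM cheaper. Noniterative versions were given in References 4 and 5. Li and Wu [6] replaced the inner decompositions by the randomized singular value decomposition (RSVD) [7], and asked how the resulting error compares with the optimal one. Their Theorem 4 bounds the difference by the angles between the computed and the optimal subspaces. These angles are unknown, and nothing forces them to be small.

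The available unconditional bounds lose a factor in the error. The higher-order SVD (HOSVD) and its sequential variant are within a factor $d$ of the optimal squared error [8,9], and this is tight for the HOSVD [10]. Sketching methods for tensor formats reach a factor $1+\varepsilon$, with ranks that grow with $1/\varepsilon$ or with running time exponential in the ranks [11,12]. Rank selection through the HOSVD was analyzed in Reference 13, and convex relaxations were proposed in References 14 and 15. Any factor larger than one has a cost. When noise accounts for most of the data, the zero approximation already satisfies such a bound, so the bound does not say that any signal is captured.

In this article we require the factor one in the error, up to an additive tolerance, and let the ranks be random. The question is how large their expectations must be. We prove that a factor $O(\log d)$ over the target ranks suffices in polynomial time, whatever the data (Theorems 1 and 2). We also prove that a factor $\Omega(\log d)$ is necessary unless NP = RP (Theorem 4). To our knowledge, no earlier method has this guarantee with a factor depending only on $d$.

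The closest earlier result is due to Pisier [16, Theorem 3.1]. For matrices, he showed by a level-set argument that the largest captured energy per unit of rank is determined, within a constant factor, by a convex splitting problem. Level sets also underlie Charikar's rounding for dense subgraphs [17]. Together with the matrix perspective relaxation [15], these ideas lead to the factor $d$ in Theorem 2. The step from $d$ to $\log d$ is the main new one. We relax the full second moment of the approximant and select basis vectors greedily by online leverage scores. The determinant bound on such scores is well known [18], as is the scheme of either rounding a point or cutting it off [19].

Section 2 fixes the problem and describes random truncation. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 concludes. Table 1 collects the notation.

**TABLE 1** Notation

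| Notation | Meaning |
|---|---|
| $d$, $N$ | Order and number of the data tensors |
| $n_j$, $l_j$ | Dimension and target rank of mode $j$ |
| $\mathcal H$, $D$ | $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}\otimes\mathbb R^N$ and its dimension |
| $a$ | The data $(A_1,\dots,A_N)$ as a nonzero vector of $\mathcal H$ |
| $t_{(j)}$ | Mode-$j$ unfolding of $t\in\mathcal H$, with $n_j$ rows |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_2$ | Euclidean (Frobenius) norm and spectral norm |
| $\preceq$, $G^+$ | Positive semidefinite order and pseudoinverse |
| NMSE | Normalized mean square error |

## 2 | GENERALIZED LOW RANK APPROXIMATIONS OF MATRICES AND TENSORS

A matrix associated with mode $j$ acts on $\mathcal H$ through the $j$th factor. For a tuple $P=(P_1,\dots,P_d)$ of orthogonal projectors, the captured energy and the error are

$$
\mathcal E(P)=\|P_1\cdots P_d\,a\|^2,\qquad \mathrm{NMSE}(P)=1-\frac{\mathcal E(P)}{\|a\|^2}.
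$$

GLRAM is the case $d=2$, $P_1=LL^T$, $P_2=RR^T$. Given $l=(l_1,\dots,l_d)$ with $1\le l_j\le n_j$, let $\mathrm{NMSE}^*(l)$ be the minimum of $\mathrm{NMSE}(P)$ subject to $\operatorname{rank}P_j\le l_j$ for all $j$. Call $T\in\mathcal H$ *admissible* if $\operatorname{rank}T_{(j)}\le l_j$ for all $j$. Then $\mathrm{NMSE}^*(l)$ is also the minimum of $\|a-T\|^2/\|a\|^2$ over admissible $T$.

We look for a random tuple $P$ such that

$$
\mathbb E\,\mathrm{NMSE}(P)\le \mathrm{NMSE}^*(l)+\varepsilon,\qquad \mathbb E\operatorname{rank}P_j\le\alpha\, l_j\quad(1\le j\le d),\tag{1}
$$

with $\alpha$ independent of the data, of $l$ and of $\varepsilon$. The dominant singular vectors of the data cannot provide this.

**Example 1.** Take a bipartite graph consisting of a complete graph $K_{l,l}$ and $l^2$ disjoint stars, each with its center on the left and $l+1$ leaves. Use one matrix $e_ue_v^T$ for each edge $uv$. Then $\mathcal E(P)=\sum_{uv}(P_1)_{uu}(P_2)_{vv}$, and ranks $(l,l)$ can capture energy $l^2$.

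Suppose that $P_1$ projects onto $r_1$ dominant eigenvectors of $\sum_iA_iA_i^T$, as in the HOSVD and in Reference 4, and that $P_2$ has rank $r_2$. The stars contribute at most $r_2$, and the complete graph contributes nothing unless $r_1>l^2$. Hence $\mathcal E(P)\le r_1+r_2$. For any random choice of $r_1,r_2$, (1) with $\varepsilon\to0$ therefore requires $\alpha\ge l/2$.

Our output still has the form of a truncated decomposition. A system of *weighted bases* consists of an orthonormal basis $u_{j,1},\dots,u_{j,n_j}$ of each mode, with weights $p_{j,k}\in[0,1]$. Its *random truncation* draws one number $\tau$ uniformly from $(0,1]$ and sets

$$
P_j=\sum_{k:\;p_{j,k}\ge\tau}u_{j,k}u_{j,k}^T,\qquad 1\le j\le d .
$$

There are at most $1+\sum_jn_j$ outcomes, and they are nested.

For $\kappa=(k_1,\dots,k_d,i)$, let $t_\kappa$ be the coordinate of $t\in\mathcal H$ along $u_{1,k_1}\otimes\cdots\otimes u_{d,k_d}\otimes e_i$. This coordinate survives with probability $p_\kappa=\min_jp_{j,k_j}$. Thus, for every $t\in\mathcal H$,

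$$
\mathbb E\operatorname{rank}P_j=\sum_kp_{j,k},\qquad
\mathbb E\,\mathcal E(P)=\sum_\kappa p_\kappa a_\kappa^2\ \ge\ 2\langle a,t\rangle-\sum_\kappa\frac{t_\kappa^2}{p_\kappa}.\tag{2}
$$

Here and below $0/0=0$, and a positive number divided by zero is $+\infty$.

## 3 | A RANDOMIZED TRUNCATION ALGORITHM

In this section we construct weighted bases that satisfy (1). We assume $\|a\|=1$ and $0<\varepsilon\le1$. We first allow exact arithmetic and exact symmetric eigenvalue decompositions. Finite precision is treated in Remark 1.

### 3.1 | The proposed algorithm

We work with pairs $(t,S)$, where $t\in\mathcal H$ and $S$ is a symmetric $D\times D$ matrix. Define

$$
\mathcal K=\{(t,S):\ t=\mathbb E\,T,\ S\succeq\mathbb E\,TT^T\text{ for some finitely supported random admissible }T\},
$$

$$
F(t,S)=1-2\langle a,t\rangle+\operatorname{tr}S .
$$

The minimum of $F$ over $\mathcal K$ is $\mathrm{NMSE}^*(l)$. We never decide membership in $\mathcal K$. We try to turn a pair into weighted bases, and a failure produces a hyperplane separating the pair from $\mathcal K$.

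For a positive semidefinite matrix $\Pi$ on mode $j$, let $G_j(\Pi;S)$ be the symmetric matrix of order $D/n_j$ defined by

$$
z^TG_j(\Pi;S)\,z=\operatorname{tr}\big(S\,(\Pi\otimes zz^T)\big),\tag{3}
$$

where $z$ ranges over the tensor product of the other factors of $\mathcal H$. It is linear and nondecreasing in $S$, and it is nondecreasing in $\Pi$ when $S\succeq0$. It is positive definite when $S\succ0$ and $\Pi\ne0$. Moreover, $G_j(\Pi;TT^T)=T_{(j)}^T\Pi\,T_{(j)}$.

In Algorithm 1 the index $j$ is suppressed, and $\Pi_k$ denotes the projector onto the orthogonal complement of $u_1,\dots,u_{k-1}$.

**Algorithm 1.** A weighted basis for mode $j$

**Input:** A pair $(t,S)$ with $S\succ tt^T$; $n=n_j$, $l=l_j$, $\delta=1/(2d)$.
**Output:** An orthonormal basis $u_k$, scores $x_k$ and weights $p_k$.

1. Let $u_1,\dots,u_l$ be dominant left singular vectors of $t_{(j)}$, and set $x_1=\dots=x_l=+\infty$.
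2. For $k=l+1,\dots,n$, form
$$G_k=G_j(\Pi_k+\delta\Pi_{l+1};S),\qquad Y_k=t_{(j)}G_k^{-1}t_{(j)}^T .$$
Let $u_k$ maximize $u^TY_ku$ over unit vectors in the range of $\Pi_k$, and let $x_k$ be the maximum.
3. Set $p_k=\min\{1,4x_k\}$ for all $k$.

The scores need not decrease, because $Y_k$ grows with $k$. We say that $(t,S)$ is *accepted* if it passes the following tests, in this order:

- **(T1)** $S\succ tt^T$;
- **(T2)** $\|\Pi_{j,l_j+1}\,t\|^2\le\operatorname{tr}S-\|t\|^2$ for every $j$;
- **(T3)** $\sum_{k>l_j}x_{j,k}\le l_j\ln(2d+1)$ for every $j$.

**Algorithm 2.** Weighted bases attaining the optimal error

**Input:** The data $a$, the target ranks $l$ and the tolerance $\varepsilon$.
**Output:** A system of weighted bases.

1. Let $M=D+D(D+1)/2$ be the dimension of the space of pairs, and let $\rho=\varepsilon/(6D^{3/2})$. Start the ellipsoid method from the Euclidean ball of radius 2 about the origin.
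2. Perform $1+\lceil 2M(M+1)\ln(2/\rho)\rceil$ steps. If the current center $(t,S)$ is accepted, record it and keep the half-space $\{F\le F(t,S)\}$. Otherwise keep the half-space given by Lemma 1 below.
3. Return the weighted bases of the recorded center with the smallest value of $F$.

### 3.2 | Theoretical analysis

We first show that a rejected pair can be cut off without losing any point of $\mathcal K$.

**Lemma 1.** *If $(t,S)$ is not accepted, one can compute a closed half-space that contains $\mathcal K$ and has $(t,S)$ on its boundary.*

*Proof.* It suffices to find a nonconstant affine function $\phi(t',S')$, nondecreasing in $S'$, such that $\phi(t,S)\le0$ and $\phi(T,TT^T)\ge0$ for every admissible $T$. Then $\phi\ge0$ on $\mathcal K$, and we keep $\{\phi\ge\phi(t,S)\}$.

If (T1) fails, choose $z\neq0$ with $z^TSz\le(z^Tt)^2$ and put
$$\phi=z^TS'z-2(z^Tt)(z^Tt')+(z^Tt)^2.$$
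Then $\phi(T,TT^T)=(z^TT-z^Tt)^2\ge0$.

If (T2) fails in mode $j$, put
$$\phi=\operatorname{tr}S'-2\langle t,t'\rangle+\|t\|^2-\|\Pi_{l+1}t\|^2.$$
Then $\phi(T,TT^T)=\|T-t\|^2-\|\Pi_{l+1}t\|^2\ge0$ by the Eckart–Young theorem.

If (T3) fails in mode $j$, keep the computed vectors $u_k$ fixed, let $z_k=G_k^{-1}t_{(j)}^Tu_k$, and put

$$
\phi=l\ln(2d+1)-\sum_{k>l}\Big(2u_k^Tt'_{(j)}z_k-z_k^TG_j(\Pi_k+\delta\Pi_{l+1};S')z_k\Big).
$$

At $(t,S)$ the $k$th summand equals $x_k$, so $\phi(t,S)<0$. For an admissible $T$, define

$$
w_k=T_{(j)}^Tu_k,\qquad C_k=\sum_{h\ge k}w_hw_h^T+\delta\sum_{h>l}w_hw_h^T\quad(l<k\le n+1).
$$

The matrices $C_k$ have a common range of dimension at most $l$, and we take determinants on that range. At $(T,TT^T)$ the $k$th summand is

$$
2w_k^Tz_k-z_k^TC_kz_k\le w_k^TC_k^+w_k=1-\frac{\det C_{k+1}}{\det C_k}\le\ln\frac{\det C_k}{\det C_{k+1}} .
$$

Since $C_{l+1}=(1+1/\delta)C_{n+1}$, these bounds add up to at most $l\ln(2d+1)$. Hence $\phi(T,TT^T)\ge0$. ∎

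The next lemma is the central step. It charges each coordinate of $\mathcal H$ to at most one mode, which avoids the factor $d$ that comes from adding one bound per mode.

**Lemma 2.** *If $(t,S)$ is accepted, the random truncation of its weighted bases satisfies*

$$
\mathbb E\,\mathrm{NMSE}(P)\le F(t,S),\qquad \mathbb E\operatorname{rank}P_j\le\big(1+4\ln(2d+1)\big)\,l_j .
$$

*Proof.* The bound on the ranks follows from (2) and (T3). By (2), the bound on the error follows from

$$
\sum_\kappa t_\kappa^2/p_\kappa\le\operatorname{tr}S.\tag{4}
$$

*Step 1: one mode.* Fix $j$ and $k>l=l_j$. The vector $u_k$ is a dominant eigenvector of $\Pi_kY_k\Pi_k$, so

$$
\Pi_kY_k\Pi_k=x_ku_ku_k^T+\Pi_{k+1}Y_k\Pi_{k+1}.
$$

For $k<n$ we have $G_{k+1}\preceq G_k$, and hence $Y_k\preceq Y_{k+1}$. The maximality of $x_k$ and backward induction on $k$ give, respectively,

$$
\Pi_kY_k\Pi_k\preceq x_k\Pi_k,\qquad \Pi_kY_k\Pi_k\preceq\sum_{h\ge k}x_hu_hu_h^T.\tag{5}
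$$

For any vector $z$, the Cauchy–Schwarz inequality gives $zz^T\preceq(z^TG_kz)G_k^{-1}$. Therefore $(t_{(j)}z)(t_{(j)}z)^T\preceq(z^TG_kz)Y_k$. With $c_h=u_h^Tt_{(j)}z$, the two inequalities in (5) now yield

$$
\sum_{h\ge k}\frac{c_h^2}{x_k}\le z^TG_kz,\qquad \sum_{h\ge k}\frac{c_h^2}{x_h}\le z^TG_kz .\tag{6}
$$

In particular, a numerator vanishes whenever its denominator does.

*Step 2: assigning coordinates to modes.* Let $y_{j,k}=\min_{h\le k}x_{j,h}$, which is nonincreasing in $k$, and let

$$
\mathcal R=\{\kappa:\ \min_jy_{j,k_j}\le1/4\}.
$$

Outside $\mathcal R$ we have $p_\kappa=1$. For $\kappa\in\mathcal R$, call the smallest $j$ that minimizes $y_{j,k_j}$ the *owner* of $\kappa$.

Fix $j$ and all entries of $\kappa$ except $k_j$, and let $z$ be the corresponding product basis vector of the other factors. Whether $j$ owns $\kappa$ depends only on the value $y_{j,k_j}$, and ownership is preserved when this value decreases. So the owned values of $k_j$, if there are any, form an interval $\{k,\dots,n_j\}$ with $k>l_j$ and $y_{j,k}<y_{j,k-1}$. Consequently $x_{j,k}=y_{j,k}$.

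Because $j$ is the owner when $k_j=k$, we have $x_{j,k}\le1/4$ and $x_{j,k}\le y_{j',k_{j'}}\le x_{j',k_{j'}}$ for all $j'\ne j$. It follows that

$$
p_\kappa\ge4\min\{x_{j,k},\,x_{j,k_j}\}\qquad(k_j\ge k).
$$

Let $S_\kappa$ denote the diagonal entries of $S$ in the product basis. By (6) and (3),

$$
\sum_{k_j\ge k}\frac{t_\kappa^2}{p_\kappa}\le\frac12\,z^TG_kz=\frac12\Big(\sum_{k_j\ge k}S_\kappa+\delta\sum_{k_j>l_j}S_\kappa\Big).
$$

We sum over $j$ and $z$. Every $\kappa\in\mathcal R$ has exactly one owner, so

$$
\sum_{\kappa\in\mathcal R}\frac{t_\kappa^2}{p_\kappa}\le\frac12\sum_{\kappa\in\mathcal R}S_\kappa+\frac\delta2\sum_{j=1}^d\operatorname{tr}(\Pi_{j,l_j+1}S).\tag{7}
$$

*Step 3: summation.* Put $\nu=\operatorname{tr}S-\|t\|^2$ and $\theta=\sum_{\kappa\in\mathcal R}t_\kappa^2$. The matrix $S-tt^T$ is positive definite with trace $\nu$. Together with (T2), this gives

$$
\sum_{\kappa\in\mathcal R}S_\kappa\le\theta+\nu,\qquad \operatorname{tr}(\Pi_{j,l_j+1}S)\le\|\Pi_{j,l_j+1}t\|^2+\nu\le2\nu .
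$$

As $\delta=1/(2d)$, the right side of (7) is at most $\theta/2+\nu$. The indices outside $\mathcal R$ contribute $\|t\|^2-\theta$. The total is at most $\|t\|^2+\nu=\operatorname{tr}S$, which proves (4). ∎

We can now prove the main result.

**Theorem 1.** *For all $d\ge2$, all data, all target ranks and $0<\varepsilon\le1$, Algorithm 2 runs in time polynomial in $d$, $D$ and $\log(1/\varepsilon)$. The random truncation of its output satisfies (1) with $\alpha=1+4\ln(2d+1)$.*

*Proof.* There are $O(D^4\log(2D/\varepsilon))$ steps, each of polynomial cost. Let $T_*$ be an optimal admissible tensor, so that $\|T_*\|\le1$. Put $\eta=\varepsilon/(6D)$, and let $\mathcal B$ be the ball of radius $\rho=\eta/\sqrt D$ centered at

$$
\big((1-\eta)T_*,\ (1-\eta)T_*T_*^T+2\eta I\big).
$$

This ball lies in the initial one. A point $(t,S)\in\mathcal B$ differs from the center by $(\eta w,Z)$, where $\|Z\|\le\eta$ and the standard coordinates of $w$ satisfy $\sum_h|w_h|\le1$.

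Let $T$ equal $T_*$ with probability $1-\eta$, equal $\operatorname{sign}(w_h)e_h$ with probability $\eta|w_h|$, and equal zero otherwise. Standard basis tensors are admissible. Also $\mathbb E\,T=t$ and $\mathbb E\,TT^T\preceq(1-\eta)T_*T_*^T+\eta I\preceq S$. Hence $\mathcal B\subset\mathcal K$. On $\mathcal B$ we have

$$
F=(1-\eta)\mathrm{NMSE}^*(l)+\eta-2\eta\langle a,w\rangle+2\eta D+\operatorname{tr}Z\le\mathrm{NMSE}^*(l)+\varepsilon .
$$

Each ellipsoid step multiplies the volume by at most $e^{-1/(2(M+1))}$ [20], so the final ellipsoid has smaller volume than $\mathcal B$. Some half-space must therefore exclude a point of $\mathcal B$. By Lemma 1, it comes from an accepted center, and that center has $F<\mathrm{NMSE}^*(l)+\varepsilon$. Lemma 2 completes the proof. ∎

For small orders, a simpler choice of scores gives a better constant.

**Theorem 2.** *A variant of Algorithm 2 with the same running time bound achieves (1) with $\alpha=d$. In particular, $\alpha=2$ is achievable for GLRAM.*

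*Proof.* Let $(x_{j,k},u_{j,k})$ be the eigenpairs of $t_{(j)}G_j(I;S)^{-1}t_{(j)}^T$, and set $p_{j,k}=\min\{1,d\,x_{j,k}\}$. Keep (T1), and replace (T2) and (T3) by $\sum_kx_{j,k}\le l_j$.

If this test fails, use the last cut in the proof of Lemma 1, with $G_j(I;\cdot)$ in place of $G_j(\Pi_k+\delta\Pi_{l+1};\cdot)$, the sum taken over all $k$, and the constant $l_j$. It is valid because $\operatorname{tr}\big(T_{(j)}(T_{(j)}^TT_{(j)})^+T_{(j)}^T\big)\le l_j$ for admissible $T$.

Suppose that the tests are passed. The argument for (6), summed over $z$, gives $\sum_\kappa t_\kappa^2/x_{j,k_j}\le\operatorname{tr}S$ for each $j$. By (T1), all scores are at most one, so $1/p_\kappa\le d^{-1}\sum_j1/x_{j,k_j}$. This proves (4), and the proof of Theorem 1 applies unchanged. ∎

*Remark* 1. For rational data both algorithms have polynomial bit complexity. The cut for (T3) is valid for any orthonormal vectors $u_k$. We may therefore use rational ones, built from Householder reflections, whose eigenvalue errors and residuals are at most $\xi$. Then (5) holds with every score increased by $n_j\xi$, and (T2) can be tested and cut with tolerance $\xi$. At the returned center, the bounds on the error and the ranks change by at most $\xi$ times a polynomial in $d$ and $D$. Multiplying all weights by a number this close to one restores the rank bound. It suffices to take $\log(1/\xi)$ polynomial in the input size and $\log(1/\varepsilon)$, and to use the finite-precision ellipsoid method [20, Theorem 3.2.1].

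Write $\alpha_d=\min\{d,\,1+4\ln(2d+1)\}$. If ranks are chosen by balancing error against cost, no randomness is needed. Guarantees of the following form are familiar from facility location [21].

**Corollary 1.** *Given prices $\lambda_1,\dots,\lambda_d\ge0$, one can compute in deterministic polynomial time a tuple $P$ such that, with $\alpha=\alpha_d$,*

$$
\mathrm{NMSE}(P)+\sum_j\lambda_j\operatorname{rank}P_j\le\mathrm{NMSE}^*(l)+\alpha\sum_j\lambda_jl_j+\varepsilon\quad\text{for every }l.\tag{8}
$$

*In particular, up to $\varepsilon$, no tuple whose price is at most $1/\alpha_d$ times that of $P$ has a smaller error.*

*Proof.* There are at most $D$ choices of $l$. Run the algorithm for each, and list the zero tuple and all outcomes of all truncations. Return the tuple that minimizes the left side of (8). For each $l$, this minimum is at most the corresponding expectation, which (1) bounds. ∎

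*Remark* 2. The data may first be compressed by RSVD, as in Reference 6. Let $\Theta_j$ be orthogonal projectors of rank at least $l_j$, and let $\sigma_j=\|(I-\Theta_j)a_{(j)}\|_2$. Running the algorithm on $\Theta a=\Theta_1\cdots\Theta_da$ adds at most $\sum_jl_j\sigma_j^2$ to the error in (1).

Indeed, $T_*-\Theta T_*$ is the orthogonal sum of the admissible tensors $T_j=\Theta_1\cdots\Theta_{j-1}(I-\Theta_j)T_*$, and $\langle a,T_j\rangle\le\sigma_j\sqrt{l_j}\,\|T_j\|$. Hence

$$
\|a-\Theta T_*\|^2-\|a-T_*\|^2=\sum_j\big(2\langle a,T_j\rangle-\|T_j\|^2\big)\le\sum_jl_j\sigma_j^2 .
$$

## 4 | A MATCHING LOWER BOUND

In this section we show that the order $\log d$ cannot be improved unless NP = RP. We use the following standard consequence of the PCP theorem and parallel repetition, where $[q]=\{1,\dots,q\}$.

**Theorem 3** ([22–24]). *For every $s>0$ there are an integer $q(s)$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula to a biregular bipartite graph with a map $\pi_{vw}:[q(s)]\to[q(s)]$ on each edge $vw$, where $v$ is the left endpoint. A labeling of the vertices satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $s$ of them.*

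In the next theorem, inputs are rational and subspaces are returned as rational spanning sets.

**Theorem 4.** *Fix $d\ge128$ and let $\beta=(\lfloor\log_2d\rfloor-1)/6$. There is a constant $\varepsilon_d>0$ such that, for $\alpha=\beta$ and $\varepsilon=\varepsilon_d$:*

(i) *no randomized polynomial-time algorithm achieves (1) on all inputs of order $d$, unless NP = RP;*

(ii) *no deterministic polynomial-time algorithm achieves (8) on all inputs of order $d$, unless P = NP.*

The construction has about $\log_2d$ levels. Given a satisfying labeling, the same basis vectors collect energy from all levels at once, through cross terms. Without one, the cross terms are negligible.

*Proof.* *Step 1: the data.* Let $m=\lfloor\log_2d\rfloor-1\ge6$ and $K=2^m$, so that $K+m\le d$. Set $Q_0=1$ and, for $i=1,\dots,m$,

$$
s_i=(mK^2Q_{i-1})^{-2},\qquad q_i=q(s_i),\qquad Q_i=q_iQ_{i-1}.
$$

These constants depend only on $d$. Given a formula, apply Theorem 3 with each $s_i$. The $i$th graph has sides $V_i$ and $W_i$ and left degree $\Delta_i$. Let $V=V_1\times\cdots\times V_m$. By taking disjoint copies, we may assume $|V|\ge100$.

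A *word* of length $i$, where $0\le i\le m$, is an element $b\in[q_1]\times\cdots\times[q_i]$. Its prefix of length $h$ is $b|h$, and $b^-=b|(i-1)$. Every mode has an orthonormal basis containing a distinguished vector $\star$. The other basis vectors are as follows:

- modes $1,\dots,K$ have vectors $e_{v,b}$ for all $v\in V$ and all words $b$;
- mode $K+i$, for $1\le i\le m$, has vectors $f_{w,c}$ for $w\in W_i$ and $c\in[q_i]$;
- the remaining modes have none.

The target ranks in these three cases are $|V|+1$, $|W_i|+1$ and $1$.

Put $\omega_h=2^{-h-1}$ for $1\le h\le m$, $\omega_0=1-\sum_{h\ge1}\omega_h$, and $\Omega_i=\sum_{h\le i}\omega_h$. Then $\Omega_m=1$ and $\Omega_{i-1}\ge1-2^{-i}$. For a word $b$ of length $i$, define the unit vector

$$
g_{v,b}=\Omega_i^{-1/2}\sum_{h=0}^i\sqrt{\omega_h}\;e_{v,b|h}.
$$

At level $i\in[m]$, partition the first $K$ modes into blocks of size $2^i$. For a block $J$, a point $v\in V$ and a word $b$ of length $i$, let

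$$
B_{J,v,b}=\sum_{j\in J}\ e_{v,b}^{(j)}\otimes\bigotimes_{j'\in J\setminus\{j\}}g_{v,b^-}^{(j')},
$$

where superscripts indicate modes. The summands are orthonormal, and this tensor is an unnormalized W state [25].

For every such $i,J,v,b$ and every edge $v_iw$ of the $i$th graph, create one data tensor. It is $\Delta_i^{-1/2}B_{J,v,b}$, tensored with $f_{w,\pi_{v_iw}(b_i)}$ in mode $K+i$ and with $\star$ in all remaining modes. The instance has polynomial size, and $\|a\|^2=K|V|\sum_{i=1}^mQ_i$.

*Step 2: satisfiable formulas.* Fix a satisfying labeling of each graph, and let $b(v)$ list the labels of $v_1,\dots,v_m$. For $j\le K$, let $P_j$ project onto the span of $\star$ and the orthonormal vectors $\psi_v=g_{v,b(v)}$. Let $P_{K+i}$ project onto the span of $\star$ and the vectors $f_{w,c}$ in which $c$ is the label of $w$. In the remaining modes take the identity.

For $b=b(v)|i$ and $j\le K$, we have $P_je_{v,b}=\sqrt{\omega_i}\,\psi_v$ and $P_jg_{v,b^-}=\sqrt{\Omega_{i-1}}\,\psi_v$. With $k=2^i$, the projection of $B_{J,v,b}$ thus has squared norm

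$$
k^2\omega_i\Omega_{i-1}^{k-1}\ge\frac k2\Big(1-\frac1k\Big)^{k-1}\ge\frac k{2e}.
$$

The other factors of the corresponding data tensors are preserved. Summing over edges, blocks, points and levels gives

$$
\mathcal E(P)\ge\frac{mK|V|}{2e}>0.183\,mK|V| .\tag{9}
$$

*Step 3: unsatisfiable formulas.* We claim that every tuple $P$, with arbitrary ranks $r=(r_1,\dots,r_d)$, satisfies

$$
\mathcal E(P)\le\Lambda(r):=|V|+\sum_{j\le K}r_j+\frac{|V|}m\sum_{i=1}^m\frac{r_{K+i}}{|W_i|}.\tag{10}
$$

Let $\zeta_{j,v,b}=e_{v,b}^TP_jg_{v,b^-}$ and $\gamma_i(w,c)=f_{w,c}^TP_{K+i}f_{w,c}\in[0,1]$. Expand the squared norm of the projection of $B_{J,v,b}$. The $j$th diagonal term is at most $e_{v,b}^TP_je_{v,b}$, and the $(j,j')$ cross term is at most $|\zeta_{j,v,b}\zeta_{j',v,b}|$. So the captured energy of one data tensor is at most

$$
\frac1{\Delta_i}\sum_{j\in J}\Big(e_{v,b}^TP_je_{v,b}+K\zeta_{j,v,b}^2\,\gamma_i\big(w,\pi_{v_iw}(b_i)\big)\Big).\tag{11}
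$$

The vectors $e_{v,b}$ are orthonormal across all levels. The first terms in (11) therefore sum to at most $\sum_{j\le K}r_j$.

For fixed $j$, $v$ and $b^-$, we have $\sum_{b_i}\zeta_{j,v,b}^2\le\|P_jg_{v,b^-}\|^2\le1$. Hence the second terms at level $i$ sum to at most $K^2Q_{i-1}|V|\mu_i$, where

$$
\mu_i=\frac1{|V_i|}\sum_{u\in V_i}\ \max_{c\in[q_i]}\ \frac1{\Delta_i}\sum_{\text{edges }uw}\gamma_i\big(w,\pi_{uw}(c)\big).
$$

Label each $u\in V_i$ by a maximizing value $c_u$. Put $\Gamma_w=\sum_c\gamma_i(w,c)$, and give $w$ the label $c$ with probability $\gamma_i(w,c)/\Gamma_w$, or an arbitrary label if $\Gamma_w=0$. For a uniformly random edge $uw$, write $\gamma=\gamma_i(w,\pi_{uw}(c_u))$.

Theorem 3 gives $\mathbb E(\gamma/\Gamma_w)\le s_i$, and biregularity gives $\mathbb E\,\Gamma_w\le r_{K+i}/|W_i|$. By the Cauchy–Schwarz inequality,

$$
\mu_i=\mathbb E\,\gamma\le\mathbb E\sqrt\gamma\le\sqrt{s_i\,\frac{r_{K+i}}{|W_i|}}\le\sqrt{s_i}\Big(1+\frac{r_{K+i}}{|W_i|}\Big).
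$$

Since $K^2Q_{i-1}\sqrt{s_i}=1/m$, this proves (10).

*Step 4: distinguishing the cases.* From $\beta=m/6\ge1$, $K\ge64$ and $|V|\ge100$, we obtain

$$
\Lambda(\beta l)\le\beta K(|V|+1)+(1+2\beta)|V|<0.177\,mK|V| .\tag{12}
$$

Set $\varepsilon_d=0.002\,m/\sum_{i=1}^mQ_i$, so that $\varepsilon_d\|a\|^2=0.002\,mK|V|$. The function $\Lambda$ is affine and nondecreasing. If the formula is satisfiable and (1) holds, then (9) and (12) give

$$
\mathbb E\big[\mathcal E(P)-\Lambda(r)\big]\ge2\varepsilon_d\|a\|^2 .
$$

The quantity in brackets is at most $\|a\|^2$, so it is at least $\varepsilon_d\|a\|^2$ with probability at least $\varepsilon_d$. For an unsatisfiable formula it is never positive, by (10). This puts 3SAT in RP and proves (i).

For (ii), take as prices the coefficients of the $r_j$ in $\Lambda$, divided by $\|a\|^2$. Then (8) gives the same gap deterministically.

Finally, the entries of the data can be rounded to rationals with polynomially many bits. This changes $\mathcal E(P)$, uniformly in $P$, by an arbitrarily small fraction of $\varepsilon_d\|a\|^2$, which does not affect either test. ∎

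The sample index can be regarded as one more mode with full target rank. So the same lower bound holds for the Tucker approximation of a single tensor of order $d+1$.

*Remark* 3. Under the exponential time hypothesis, no deterministic polynomial-time algorithm can return a single tuple satisfying (1) with a constant $\alpha$, even for $d=2$. Given a graph, use the matrices $e_ue_v^T$ for all ordered pairs of adjacent vertices. Suppose that ranks at most $\alpha l$ capture half of the optimal energy for ranks $(l,l)$. Divide the diagonals of the two projectors by $\alpha$ and maximize the bilinear form of Example 1 in each variable in turn. This yields two vertex sets of size at most $l$ that capture a fraction $1/(2\alpha^2)$ of the optimum. Deleting vertices of minimum degree from their union then gives a constant-factor approximation to the densest $l$-vertex subgraph, which that hypothesis excludes [26].

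## 5 | CONCLUDING REMARKS

We have shown that the globally optimal error of generalized low rank approximation can be attained in polynomial time, in expectation and up to any additive tolerance, with no assumption on the data. The expected ranks grow by a factor of at most two for matrices and $O(\log d)$ for tensors of order $d$. Unless NP = RP, the order $\log d$ is the best possible.

Two questions remain open. Our lower bound applies only for $d\ge128$, so it does not decide whether the factor two is optimal for matrices. Also, Algorithm 2 works with matrices of order $D$ and is too expensive for large data. It would be valuable to obtain the same guarantee from an iteration whose steps cost as little as those of randomized GLRAM.
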